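# From Forks to Flows: How Much Exploration Noise Continuous Control Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiwari, Kotwal and Konidaris (2026) model exploration in continuous environments by action noise of variance $\epsilon/\Delta$, where $\Delta$ is the length of a tick. We show that memoryless agents need this scaling even when they have nothing left to learn. Consider a smooth deterministic control-affine task in which the optimal action is somewhere non-unique, and let observations carry adversarial errors of size $\rho$. For small ticks and $\rho^2\le\epsilon\le\rho$, every memoryless policy with this noise budget loses at least $c\rho^2/\epsilon-\sqrt\epsilon$ from some start. A Gaussian policy with a two-layer network as its actor loses at most $C(\rho^2/\epsilon)\log(e/\rho)$ from every start in a given compact set. For quadratic action costs the threshold is exact: the best loss vanishes as $\rho\to0$ if and only if $\epsilon/\rho^2\to\infty$. These results hold in every dimension, with no controllability or ellipticity assumption. They imply that neural policies with white-noise exploration approximate optimal behavior uniformly over starts. Deterministic and bounded-variance neural policies lose a constant in the small-tick limit, at every width and even with exact observations.

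## 1 Introduction

In continuous control, a deep reinforcement learning (RL) agent usually passes its latest observation through a neural network and adds Gaussian noise to the output (Schulman et al., 2017; Haarnoja et al., 2018). The noise is regarded as a price paid for learning. A fully observed problem has a deterministic optimal policy, so one expects a large enough network to need no noise once it is trained.

Continuous-time theory offers two models of this noise. In the relaxed-control model of Wang et al. (2020), the action variance stays fixed as the tick shrinks, and the noise averages out of the trajectory. Tiwari et al. (2026) let the variance grow like $1/\Delta$, so that a Brownian motion survives in the actuated directions. They then study how a neural actor-critic changes the state distribution over gradient steps.

A theory of those gradient steps depends on an earlier question. Does the policy class contain a controller that is nearly optimal from every state, and how does the answer depend on the noise?

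The difficulty lies at *forks*, the states with more than one optimal action. Passing an obstacle on the left or on the right is an example. A continuous policy must hesitate somewhere between the two choices, and small sensor errors can make a discontinuous policy hesitate too. Noise can break the tie. However, it acts only in the few actuated directions, and the forks of a nonlinear task can form a complicated set that moves with time.

We show that one ratio decides the outcome for all such tasks: the squared observation error divided by the noise accumulated per unit time. The main idea is that an adversary who holds the agent near a fork is stabilizing an unstable system, and must do so through a channel that the exploration noise jams. The proof compares the information this channel carries with the volume expansion the adversary has to cancel.

## 2 Optimal Control and Forks

States lie in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$. The environment is
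$$\dot x=g(x)+h(x)a$$
on $[0,T]$, with running reward $r$ and terminal reward $R$. We assume that $g,h,r,R$ are $C^2$ and bounded together with their first two derivatives. The matrix $h$ may have any rank.

Actions cost $L(a)=\sup_z\{a\cdot z-H(z)\}$. Here $H$ is $C^2$ with everywhere positive definite Hessian, $H(0)=0$ and $\nabla H(0)=0$. The choice $H(z)=|z|^2/2$ gives the *quadratic cost* $|a|^2/2$. The choice $H(z)=\sum_i\log\cosh z_i$ confines actions to a box.

The optimal value and the Hamiltonian are
$$V(t,s)=\sup_{a(\cdot),\ x_t=s}\Big\{\int_t^T\big(r(x_l)-L(a_l)\big)\,dl+R(x_T)\Big\},$$
$$\mathcal H(s,p)=r(s)+p\cdot g(s)+H(h(s)^\top p).$$
The symbol $\nabla$ excludes the time variable. Positive constants $c,C$ depend only on the task and may change between lines.

**Lemma 2.1.** *From every $(t,s)$ with $t<T$ there is an optimal control, and every optimal control $\alpha$ has a Lipschitz version. Extend $\alpha$ by a constant to earlier times, and let $J_\alpha(t',y)$ be its return from $(t',y)$. The first derivatives of $J_\alpha$ are bounded by $C$ and are $C$-Lipschitz. With $p=\nabla J_\alpha(t,s)$,*
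$$\alpha(t)=\nabla H(h(s)^\top p),\qquad \partial_tJ_\alpha(t,s)=-\mathcal H(s,p),$$
*and for all $(t',y)$,*
$$V(t',y)\ge V(t,s)-(t'-t)\mathcal H(s,p)+p\cdot(y-s)-C\big(|t'-t|^2+|y-s|^2\big).\tag{1}$$
*Moreover, $V$ is bounded and Lipschitz, and $V(t,\cdot)+\frac K2|\cdot|^2$ is convex for some constant $K\ge0$. Whenever $\nabla V(t,s)$ exists, it equals $p$.*

These facts are standard, and Appendix A recalls their proof. We call $\alpha(t)$ an *optimal action* at $(t,s)$.

**Definition 2.2.** A *fork* is a point of $(0,T)\times\mathbb R^{d_s}$ with at least two optimal actions.

## 3 Continuous-Time Reinforcement Learning with Observation Errors

Let $\Delta=T/N$ and $t_k=k\Delta$. We use the scheme of Tiwari et al. (2026) in a deterministic environment:
$$s_{k+1}=s_k+\Delta\big(g(s_k)+h(s_k)a_k\big),\qquad a_k\sim\pi_k(\cdot\mid o_k).$$
An adversary chooses the observation $o_k$, with $|o_k-s_k|\le\rho$, as a Borel function of the states and actions so far. It does not see future noise.

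Fix $z_{\max}\ge\sup|h|\cdot\sup|p|$, with $p$ as in Lemma 2.1, and put $\mathcal Z=[-z_{\max},z_{\max}]^{d_a}$. Fix also a compact set $\mathcal A\supseteq\nabla H(\mathcal Z)$ on which $L$ is bounded. Both sets count as part of the task.

**Definition 3.1.** A *memoryless policy* is a sequence of Borel kernels $\pi_k(\cdot\mid o)$ with means $m_k(o)\in\mathcal A$. Its *intensity* is
$$\frac{\Delta^2}{d_aT}\sum_{k<N}\nu_k,\qquad\text{where }\nu_k=\sup_o\mathbb E_{a\sim\pi_k(\cdot\mid o)}|a-m_k(o)|^2.$$

Policies may be discontinuous, time-dependent and non-Gaussian. Covariance $(\epsilon/\Delta)I$ gives intensity $\epsilon$. Bounded variance, as in relaxed control, gives intensity $O(\Delta)$.

The return from state $s$ at tick $j$ is
$$J=\mathbb E\Big[\Delta\sum_{k=j}^{N-1}\big(r(s_k)-L(m_k(o_k))\big)+R(s_N)\Big].$$
The cost is charged on the mean action. For quadratic cost and Gaussian noise of covariance $(\epsilon/\Delta)I$, it equals $\epsilon$ times the relative entropy from pure exploration.

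For a set of start states $D$, define
$$\operatorname{Loss}_D(\pi,\rho)=\sup\{V(t_j,s)-J\},$$
where the supremum runs over $0\le j\le N$, $s\in D$ and all adversaries. Let $\mathcal G(\rho,\epsilon,\Delta)$ be the infimum of $\operatorname{Loss}_{\mathbb R^{d_s}}(\pi,\rho)$ over memoryless policies of intensity at most $\epsilon$.

## 4 Smoothed Actors and Two-Layer Neural Networks

An *actor* is a Borel map $f:[0,T]\times\mathbb R^{d_s}\to\mathcal Z$. Its *white-noise policy* of intensity $\epsilon$ is
$$a_k=\nabla H\big(f(t_k,o_k)\big)+\sqrt{\epsilon/\Delta}\;\xi_k,$$
with independent $\xi_k\sim\mathcal N(0,I)$. A *network actor* is a two-layer $\tanh$ network with biases and input $(t,s)$, whose output is clipped to $\mathcal Z$. Network actors approximate every continuous actor uniformly on compact sets (Leshno et al., 1993).

Let $Z\in\mathbb R^{d_s}$ have density proportional to $\exp(-\sqrt{1+|z|^2})$. For $0<\lambda\le1$, define the smoothed critic and its actor by
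$$V_\lambda(t,s)=\mathbb E\,V(t,s+\lambda Z),\qquad f_\lambda(t,s)=h(s)^\top\nabla V_\lambda(t,s).$$

## 5 Main Result: The Noise Needed for Robust Control

**Theorem 5.1.** *Let $\Delta\le\rho^2\le\epsilon\le\rho\le1$, and put $q=\rho^2/\epsilon$.*

**(a)** *Suppose that $(t_*,s_*)$ is a fork and $D$ contains a neighborhood of $s_*$. Every memoryless policy of intensity at most $\epsilon$ satisfies*
$$\operatorname{Loss}_D(\pi,\rho)\ge c\,q-\sqrt\epsilon,$$
*where $c$ may also depend on the fork and the neighborhood.*

**(b)** *There is a constant $C_*$ such that, for $\lambda=\min(1,C_*q)$, the white-noise policy with actor $f_\lambda$ and intensity $\epsilon$ satisfies*
$$\operatorname{Loss}_{\mathbb R^{d_s}}(\pi,\rho)\le C\,q\log(e/\rho).$$
*For each compact $D$, a network actor that does not depend on $\Delta$ attains the same bound on $\operatorname{Loss}_D$.*

**(c)** *For quadratic cost, a Gaussian memoryless policy with time-dependent variance and intensity at most $\epsilon$ satisfies*
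$$\operatorname{Loss}_{\mathbb R^{d_s}}(\pi,\rho)\le C\,q^{1/7}.$$

Parts (a) and (b) match up to the logarithm when $\rho^2\le\epsilon\le c\rho^{4/3}$. Part (c) has no logarithm, and so it locates the threshold exactly.

**Corollary 5.2 (Threshold).** *Suppose that the cost is quadratic and the task has a fork. Along any sequence with $\rho\to0$ and $\Delta\le\rho^2$,*
$$\mathcal G(\rho,\epsilon,\Delta)\to0\quad\Longleftrightarrow\quad\epsilon/\rho^2\to\infty.$$

**Corollary 5.3 (Neural policies).** *Let $D$ be compact.*

*(i) For every $\epsilon\in(0,1]$, some network actor has a white-noise policy of intensity $\epsilon$ with $\operatorname{Loss}_D(\pi,\rho)\le C\epsilon\log(e/\epsilon)$ for all $\rho\le\epsilon$ and $\Delta\le\epsilon^2$.*

*(ii) Suppose that $D$ is as in Theorem 5.1(a). Fix any network actor $f$. If the policies $\pi^\Delta$ have mean $\nabla H(f)$ and intensity tending to zero, then*
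$$\liminf_{\Delta\to0}\operatorname{Loss}_D(\pi^\Delta,0)\ge c.$$
*The constant does not depend on the width or the weights of $f$.*

Part (ii) covers every action variance of order $o(1/\Delta)$, and it uses exact observations. Forks are the only obstruction.

**Proposition 5.4.** *If the task has no fork, the deterministic policy with actor $f_\rho$ satisfies $\operatorname{Loss}_D(\pi,\rho)\to0$ as $\rho,\Delta\to0$, for every compact $D$.*

### 5.1 Proof Sketch and Interpretation

For part (b), let $\Gamma$ measure the variance of the optimal action at distance about $\lambda$ from the current state. It controls three rates:

1. The agent loses reward at rate at most about $\Gamma$.
2. The closed loop expands volume at rate at least about $\Gamma/\lambda$.
3. The adversary injects relative entropy at rate at most about $\rho^2\Gamma/(\epsilon\lambda^2)$.

When $\lambda$ is a large multiple of $\rho^2/\epsilon$, the adversary can cancel only a fraction of the expansion. The remainder is $O(\log(e/\rho))$, because a ball of radius $\rho$ can grow only that much in log-volume inside a bounded region.

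The state of an underactuated system may have no density, so its volume cannot be tracked directly. We instead follow a *shadow* that starts at a random point within $\rho$ of the true start and receives the same actions. For the shadow, the gap to the true state is just one more observation error.

For part (a), robustness lets us average the policy's value over balls of radius $\rho$. The average is a smooth function that approximately satisfies a Hamilton–Jacobi inequality, and no such function can be close to $V$ near a fork.

For part (c), the agent uses the unsmoothed optimal feedback and gives itself occasional random pulses. A pulse usually resolves the current fork. A concavity property of the accumulated loss then prevents the adversary from quickly leading the agent into another.

## 6 An Illustrative Example

Take $\dot x=a$, $r=0$, $R(s)=-\cos s$, quadratic cost and $T>1$. Optimal controls are constant. From $(t,0)$, the constant $a$ earns
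$$-\cos((T-t)a)-(T-t)a^2/2.$$
This function is even, and it has a strict local minimum at zero when $T-t>1$. Hence $(t,0)$ is a fork for $0<t<T-1$.

The scales in Theorem 5.1 can be seen heuristically here. Near zero, the smoothed policy has drift about $o/\lambda$. By reporting $o=s-\rho\operatorname{sign}(s)$, the adversary creates a potential well of depth about $\rho^2/\lambda$. Noise of intensity $\epsilon$ leaves the well quickly once $\lambda\gtrsim\rho^2/\epsilon$. The state then needs time of order $\lambda$, up to a logarithm, to commit to one side.

## 7 Related Work

Obstructions at decision boundaries are classical (Lamport, 2012). For stabilization, Artstein (1983) and Ledyaev and Sontag (1999) tie continuous relaxed feedback and robust feedback, respectively, to smooth control-Lyapunov functions. Sontag (1999) restores robustness with a clock and held actions. Noise has been used to stabilize the Brockett integrator (Nishimura et al., 2011) and to navigate non-convex domains and compact manifolds (Elamvazhuthi, 2026). Those works concern the existence of stabilizers. Theorem 5.1 concerns near-optimality in general tasks and determines how much noise it takes.

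Kunisch and Vásquez-Varas (2024) study smooth feedback for non-smooth value functions, including guarantees averaged over starts. Bokanowski et al. (2026) give error estimates for neural feedback in degenerate control problems. In discrete time, Zhang et al. (2020) show that randomization can help against observation attacks, and Kumar et al. (2022) certify policies by randomized smoothing. We know of no earlier threshold for the noise required in the small-tick limit.

Several ideas in our proofs come from elsewhere. The comparison of instability with channel capacity underlies data-rate theorems (Nair and Evans, 2004; Braslavsky et al., 2007). Chaintron and Daudin (2025) control an integrated Laplacian by entropy in their study of vanishing viscosity. Part (a) combines smoothing in the spirit of Ledyaev and Sontag, a commutator estimate of the type in DiPerna and Lions (1989), and a viscosity test function. Part (c) is motivated by monotonicity along singular gradient flows (Albano et al., 2013).

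## 8 Discussion

Under exploration of variance $\epsilon/\Delta$, the neural policy class contains a uniformly near-optimal controller. Under any smaller order of variance, in a task with a fork, no fixed network is uniformly near-optimal in the small-tick limit, however it was trained. This justifies the exploratory dynamics of Tiwari et al. (2026) independently of any learning algorithm.

Sufficiency extends to rewards that depend only on the state, as in their paper, with mean actions in $[-1,1]^{d_a}$. Apply part (b) with $H(z)=\mu\sum_i\log\cosh(z_i/\mu)$, whose cost lies in $[0,\mu d_a\log2]$, and let $\mu\to0$ slowly. The best loss then vanishes whenever $q\log(e/\rho)\to0$.

The results have limits:

- The loss is a worst case over starts, and the bad starts may be rare.
- Memorylessness is essential. An agent that stores its first observation and replays an optimal control loses only $O(\rho+\Delta)$.
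- A logarithm and an additive $\sqrt\epsilon$ separate parts (a) and (b).
- We prove that good policies exist. Whether gradient training finds them remains open.

## A Background on the Value Function

*Proof of Lemma 2.1.* The argument is the usual one (see Cannarsa and Sinestrari, 2004). The cost $L$ is convex, lower semicontinuous and superlinear, so the direct method gives an optimal control. Comparing any optimal $\alpha$ with the zero control gives $\int L(\alpha)\le C$, and hence $\int|\alpha|\le C$.

The maximum principle with free endpoint says that, for almost every $l$, $\alpha_l$ maximizes $a\cdot h(x_l)^\top p_l-L(a)$, where
$$\dot p=-\nabla r-\nabla_x(g+h\alpha)^\top p,\qquad p_T=\nabla R(x_T).$$
Gronwall's inequality bounds $p$, so $\alpha=\nabla H(h^\top p)$ is bounded. It follows that $x$, $p$, $\alpha$ and $L(\alpha)$ are uniformly Lipschitz in time.

The variational equations bound $\nabla J_\alpha$ and $\nabla^2J_\alpha$, and they identify $\nabla J_\alpha(t,s)$ with $p_t$. The transport equation
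$$\partial_tJ_\alpha+\nabla J_\alpha\cdot(g+h\alpha)+r-L(\alpha)=0$$
gives the remaining derivative bounds and the value of $\partial_tJ_\alpha(t,s)$.

Finally, $J_\alpha\le V$ everywhere, with equality at $(t,s)$. Taylor expansion gives (1). The last assertions follow because $V$ is the maximum of the functions $J_\alpha$. ∎

## B Action Variance and Volume Expansion

We use Cheeger's inequality for log-concave measures (Bobkov, 1999). For our $Z$, it states that every Lipschitz function $F$ such that $F(Z)$ has median zero satisfies $\mathbb E|F(Z)|\le C\,\mathbb E|\nabla F(Z)|$.

**Lemma B.1.** *For every unit vector $u$ and $0<\lambda\le1$,*
$$\operatorname{Var}\big(u\cdot\nabla V(t,s+\lambda Z)\big)\le C\lambda\big(u^\top\nabla^2V_\lambda(t,s)u+K+\lambda\big).$$

*Proof.* Write $v=V(t,\cdot)$. Mollification preserves its Lipschitz and semiconvexity constants, and both sides converge as the mollification is removed. So assume that $v$ is smooth with bounded derivatives. All expectations are taken at $s+\lambda Z$.

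Let $M=\nabla^2v+KI\succeq0$, and let $\zeta$ be $u\cdot\nabla v$ minus a median. Then $\nabla\zeta=Mu-Ku$. Set
$$\sigma^2=\mathbb E\zeta^2,\qquad X=\mathbb E\big[|\zeta|\,|Mu|\big],\qquad G=\mathbb E[u^\top Mu].$$
Cheeger's inequality applied to $\zeta|\zeta|$ gives $\sigma^2\le C\lambda(X+K\sigma)$. Therefore
$$\sigma^2\le C\lambda(X+\lambda).\tag{2}$$

Since $|Mu|^2\le(u^\top Mu)\operatorname{tr}M$, Cauchy–Schwarz gives $X^2\le G\,\mathbb E[\zeta^2\operatorname{tr}M]$. The log-density of $s+\lambda Z$ is $1/\lambda$-Lipschitz and $\nabla v$ is bounded. Integration by parts therefore gives
$$\mathbb E[\zeta^2\operatorname{tr}M]\le C(X+\sigma+\sigma^2/\lambda)\le C(X+\lambda),$$
where the last step uses $\sigma\le\lambda+\sigma^2/\lambda$ and (2).

Thus $X^2\le CG(X+\lambda)$, so $X\le\lambda+CG$. Substitute this into (2). The variance is at most $\sigma^2$, and $G=u^\top\nabla^2V_\lambda u+K$. ∎

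Define
$$\Gamma(t,s)=\lambda^2+\mathbb E\big|h(s)^\top\nabla V(t,s+\lambda Z)-f_\lambda(t,s)\big|^2,\qquad b_\lambda=g+h\nabla H(f_\lambda).$$
Note that $\Gamma\le C$ and $|\nabla b_\lambda|\le C/\lambda$.

**Lemma B.2.** *If $|s'-s|\le\lambda\le1$, then*
$$\Gamma(t,s')\le C\Gamma(t,s),\qquad|f_\lambda(t,s')-f_\lambda(t,s)|^2\le C\frac{|s'-s|^2}{\lambda^2}\Gamma(t,s),\tag{3}$$
$$\Gamma(t,s)\le C\lambda\big(\operatorname{div}b_\lambda(t,s)+C\big).\tag{4}$$

*Proof.* The ratio of the densities of $s'+\lambda Z$ and $s+\lambda Z$ is at most $e$, and it differs from one by at most $2|s'-s|/\lambda$. Replacing $h(s')$ by $h(s)$ changes $h^\top\nabla V$ by at most $C|s'-s|$.

Center $h(s)^\top\nabla V$ at $f_\lambda(t,s)$ and change measure. The upper bound on the ratio gives the first inequality in (3). The bound on its distance from one, with Cauchy–Schwarz, gives the second.

For (4), the Hessian of $H$ is uniformly positive definite on $\mathcal Z$, and $\nabla^2V_\lambda+KI\succeq0$. Hence
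$$\operatorname{div}b_\lambda=\operatorname{tr}\big(\nabla^2H(f_\lambda)\,h^\top\nabla^2V_\lambda h\big)+O(1)\ge c\operatorname{tr}\big(h^\top(\nabla^2V_\lambda+KI)h\big)-C.$$
Apply Lemma B.1 in the direction of each nonzero column of $h(s)$ and sum. ∎

## C Loss of the White-Noise Policy

In this appendix, $\rho\le\lambda\le1$, and $f$ is any actor with $|f-f_\lambda|\le\sqrt\epsilon$. Run its white-noise policy against any adversary. Number the ticks from the start, and let $N$ denote the number remaining. Write
$$m_k=m_k(o_k),\qquad\Gamma_k=\Gamma(t_k,s_k),\qquad S=\Delta\sum_{k<N}\mathbb E\Gamma_k.$$

**Lemma C.1.** *For $0\le\epsilon\le1$, we have $V(t_0,s_0)-J\le C(S+\lambda+\epsilon+\Delta)$.*

*Proof.* Apply (1) from $(t_k,s_k+\lambda Z)$ to $(t_{k+1},s_{k+1}+\lambda Z)$, and average over $Z$ and $\xi_k$. Put $z=h(s_k)^\top\nabla V(t_k,s_k+\lambda Z)$ and $\bar z=\mathbb E_Zz=f_\lambda(t_k,s_k)$. Writing $\mathbb E_k$ for expectation given the past, we get
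$$\mathbb E_kV_\lambda(t_{k+1},s_{k+1})-V_\lambda(t_k,s_k)\ge\Delta\big[\bar z\cdot m_k-r(s_k)-\mathbb E_ZH(z)-C(\lambda+\epsilon+\Delta)\big].$$

Taylor expansion gives $\mathbb E_ZH(z)\le H(\bar z)+C\Gamma_k$. With $\hat z=f(t_k,o_k)$, we have $m_k=\nabla H(\hat z)$, and so
$$\bar z\cdot m_k-L(m_k)=H(\hat z)+\nabla H(\hat z)\cdot(\bar z-\hat z)\ge H(\bar z)-C|\hat z-\bar z|^2.$$
By (3), $|\hat z-\bar z|^2\le C(\epsilon+\Gamma_k)$.

Add $\Delta(r(s_k)-L(m_k))$ to the first display, sum over $k$, and use $|V_\lambda-V|\le C\lambda$. ∎

**Lemma C.2.** *Assume the parameter range of Theorem 5.1. There are constants $C',C$ such that, whenever $C'\rho\le\lambda\le1$,*
$$S\le C\epsilon+C\lambda\log(e/\rho)+C(q/\lambda)S.$$

*Proof.* **Step 1: the shadow.** Draw $y_0$ uniformly from the ball of radius $\rho$ about $s_0$, independently of the noise. Using the agent's actions, set
$$y_{k+1}=y_k+\Delta\big(g(y_k)+h(y_k)a_k\big).$$
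Let $\beta$ bound the Lipschitz constant of $g+hm$ for $m\in\mathcal A$, and put $C_0=2e^{\beta T}$. Let $\tau$ be the first $k$ with $|y_k-s_k|>C_0\rho$, or $\infty$ if there is none. We take $C'\ge C_0$.

The martingale part of $y_k-s_k$, stopped at $\tau$, has second moment at most $C\epsilon\rho^2$. If it stays below $\rho$ in norm, Gronwall's inequality gives $\tau>N$. By Doob's inequality, $\mathbb P(\tau\le N)\le C\epsilon$.

The drift of $y$ is bounded, and its martingale part has second moment at most $C\epsilon$. Hence $\mathbb P(|y_N-s_0|>C_1)\le C\epsilon$ for a suitable constant $C_1$.

**Step 2: relative entropy.** Define
$$e_k=\mathbf 1_{k<\tau}\big(m_k-\nabla H(f_\lambda(t_k,y_k))\big),\qquad\xi'_k=\xi_k+\sqrt{\Delta/\epsilon}\;e_k.$$
Then $|e_k|\le C$, and (3) gives $|e_k|^2\le C(\epsilon+\rho^2\lambda^{-2}\Gamma_k)$.

Let $P$ be the law of $(y_0,\xi'_0,\dots,\xi'_{N-1})$. Let $Q$ be the law of $(y_0,\xi_0,\dots,\xi_{N-1})$. The variable $e_k$ is a function of $(y_0,\xi_{<k})$, and by induction also of $(y_0,\xi'_{<k})$. The chain rule for relative entropy gives
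$$\operatorname{KL}(P\|Q)=\frac\Delta{2\epsilon}\sum_k\mathbb E|e_k|^2\le C+Cq\lambda^{-2}S.\tag{5}$$

**Step 3: volume.** Put
$$F_k(y)=y+\Delta b_\lambda(t_k,y)+\sqrt{\epsilon\Delta}\,h(y)\xi'_k.$$
Let $x_0=y_0$, $x_{k+1}=F_k(x_k)$ and $A_k=\nabla F_k(x_k)-I$. By construction, $x_k=y_k$ for $k\le\tau$.

For a small constant $c_0$, consider the event
$$\mathcal B=\big\{\sqrt{\epsilon\Delta}\max_k|\xi'_k|\le c_0,\ \ |x_N-s_0|\le C_1\big\}.$$
We have $\Delta/\lambda\le1/C'$. For $C'$ large, the first condition therefore makes every $F_k-\mathrm{id}$ a $\frac12$-Lipschitz map. For such a fixed $\xi'$, the map $y_0\mapsto x_N$ is a diffeomorphism.

Let $X=\mathbf 1_{\mathcal B}\prod_k\det(I+A_k)$, a bounded nonnegative function of $(y_0,\xi')$. Under $Q$, the point $y_0$ is uniform and independent of the other coordinates. Changing variables from $y_0$ to $x_N$ gives $\mathbb E_QX\le(C_1/\rho)^{d_s}$. The entropy inequality $\mathbb E_P\Phi\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^\Phi$ now yields
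$$\mathbb E\log(1+X)\le\operatorname{KL}(P\|Q)+C\log(e/\rho).\tag{6}$$

**Step 4: comparison.** Let $\mathcal B'=\mathcal B\cap\{\tau>N\}$. Since $\Delta\le\epsilon$, we have $\sum_k\epsilon\Delta\,\mathbb E|\xi'_k|^2\le C\epsilon$. Markov's inequality and Step 1 give $\mathbb P(\mathcal B')\ge1-C\epsilon$.

On $\mathcal B'$, we have $\log\det(I+A_k)\ge\operatorname{tr}A_k-C|A_k|^2$. Also
$$\operatorname{tr}A_k=\Delta\operatorname{div}b_\lambda(t_k,x_k)+\operatorname{div}h(x_k)\cdot\big(\sqrt{\epsilon\Delta}\,\xi_k+\Delta e_k\big),$$
where $\operatorname{div}h$ is taken column by column.

The terms containing $\xi_k$ sum to a martingale with second moment at most $C\epsilon$. The terms containing $e_k$ sum to at most $C$ in absolute value. Moreover, $\sum_k\mathbb E|A_k|^2\le C(\Delta/\lambda^2+\epsilon)\le C$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal B'}\,\Delta\sum_k\operatorname{div}b_\lambda(t_k,x_k)\Big]\le\mathbb E\log(1+X)+C.$$

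On $\mathcal B'$ we have $|x_k-s_k|\le\lambda$, so (3) and (4) give $\Gamma_k\le C\lambda(\operatorname{div}b_\lambda(t_k,x_k)+C)$. Off $\mathcal B'$ we use $\Gamma_k\le C$. Hence
$$S\le C\epsilon+C\lambda\big(\mathbb E\log(1+X)+C\big).$$
Inserting (6) and (5) proves the lemma. ∎

## D Lower Bound for Every Memoryless Policy

*Proof of Theorem 5.1(a).* Put $\omega=\operatorname{Loss}_D(\pi,\rho)+\sqrt\epsilon$. The loss is nonnegative, as one sees by starting at tick $N$. Thus $\omega\ge\rho\ge\Delta$. We must show that $\omega\ge cq$.

**Step 1: a rounding adversary.** Fix a locally finite grid $\mathbb G$ that comes within $\rho/2$ of every point. Set $W_N=R$ and
$$W_k(y)=\min_{o\in\mathbb G,\,|o-y|\le\rho}\Big\{\Delta\big(r(y)-L(m_k(o))\big)+\mathbb E_{a\sim\pi_k(\cdot\mid o)}W_{k+1}\big(y+\Delta(g(y)+h(y)a)\big)\Big\}.$$
These functions are Borel and uniformly bounded. They are the returns against the adversary that picks a minimizer, so $W_k\ge V(t_k,\cdot)-\omega$ on $D$.

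For an upper bound, feed the realized means of a rollout into the continuous-time system as a piecewise constant control. Its return is at most $V$, path by path. By Gronwall's inequality, its trajectory stays within $C(\Delta+\max_k|M_k|)$ of the rollout, where $M$ is the martingale with increments $\Delta h(s_k)(a_k-m_k)$. The intensity bound gives $\mathbb E\max_k|M_k|^2\le C\epsilon$. Hence $W_k\le V(t_k,\cdot)+C\sqrt\epsilon$.

**Step 2: a test function.** Take optimal controls $\alpha_1,\alpha_2$ with distinct initial actions at the fork, and define
$$\psi(t,x)=\tfrac12(J_{\alpha_1}+J_{\alpha_2})(t,x)-|x-s_*|^2.$$
Then $V-\psi\ge|x-s_*|^2$, and $V=\psi$ at the fork. By Lemma 2.1, the vectors $z_i=h(s_*)^\top\nabla J_{\alpha_i}(t_*,s_*)$ are distinct, and at the fork
$$\partial_t\psi+\mathcal H(s_*,\nabla\psi)=H\big(\tfrac{z_1+z_2}2\big)-\tfrac12\big(H(z_1)+H(z_2)\big)<0.$$

By continuity, choose $\kappa>0$ and $0<\varrho<t_*$ such that $D$ contains the ball of radius $2\varrho$ about $s_*$, and
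$$\partial_t\psi(l,x)+\mathcal H(x,\nabla\psi(l',x))\le-\kappa\tag{7}$$
for all $l,l'\in[t_*-\varrho,t_*]$ and $x\in B:=\{|x-s_*|\le\varrho\}$.

Step 1 near $s_*$, and boundedness elsewhere, give
$$|W_k(y)-V(t_k,x)|\le C(\omega+|y-x|)\qquad(x\in B,\ y\in\mathbb R^{d_s}).\tag{8}$$

**Step 3: averaging the value.** Let $\chi$ be a smooth probability density supported in the ball of radius $1/2$. Put
$$\chi_x(y)=\rho^{-d_s}\chi((y-x)/\rho),\qquad U_k(x)=\int W_k\chi_x.$$
We claim that for $x\in B$,
$$U_k(x)\le U_{k+1}(x)+\Delta\mathcal H(x,\nabla U_{k+1}(x))+\eta_k,\qquad\sum_k\eta_k\le C\omega/q,\tag{9}$$
where the numbers $\eta_k\ge0$ do not depend on $x$.

Choose $o\in\mathbb G$ within $\rho/2$ of $x$. This single observation is available to the adversary at every point in the support of $\chi_x$. Let $a\sim\pi_k(\cdot\mid o)$ and $m=m_k(o)$, and set
$$F=\Delta(g+ha),\qquad\theta=\Delta(1+|a|),\qquad u=W_{k+1}-V(t_{k+1},x).$$
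Then $\|F\|_{C^2}\le C\theta$. For every value of $a$,
$$\Big|\int u(y+F(y))\chi_x(y)\,dy-\int u\,\big(\chi_x-\operatorname{div}(\chi_xF)\big)\Big|\le C\omega\frac{\theta^2}{\rho^2}.\tag{10}$$

To see this, first suppose that $\theta\le c\rho$ for a small $c$. Then $\mathrm{id}+F$ has an inverse of the form $y-F(y)+O(\theta^2)$, whose Jacobian determinant is $1-\operatorname{div}F(y)+O(\theta^2)$. The image of $\chi_x$ under $\mathrm{id}+F$ is supported within $\rho$ of $x$, and there its density is
$$\chi_x-\operatorname{div}(\chi_xF)+O(\theta^2\rho^{-d_s-2}).$$
On that ball, (8) gives $|u|\le C\omega$, which proves (10). If instead $\theta>c\rho$, then (8) bounds each of the two integrals by $C\omega\theta/\rho$, and (10) follows again.

Now $\mathbb EF=\Delta\bar b$, where $\bar b=g+hm$. Since $\|\operatorname{div}(\chi_x(\bar b-\bar b(x)))\|_{L^1}\le C$,
$$-\int u\operatorname{div}(\chi_x\bar b)=\nabla U_{k+1}(x)\cdot\bar b(x)+O(\omega).$$
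Use the observation $o$ in the recursion for $W_k$, integrate against $\chi_x$, and apply (10). This gives
$$U_k(x)\le U_{k+1}(x)+\Delta\big[r(x)-L(m)+\nabla U_{k+1}(x)\cdot\bar b(x)\big]+\eta_k,$$
with $\eta_k=C\omega\big(\Delta+\Delta^2(1+\nu_k)/\rho^2\big)$. The bracket is at most $\mathcal H(x,\nabla U_{k+1}(x))$. The intensity bound and $\Delta\le\rho^2\le\epsilon$ give (9).

**Step 4: comparison.** Let $\mu_k=\min_{x\in B}(U_k(x)-\psi(t_k,x))$. Let $k_0$ and $k_1$ be the first and last ticks in $[t_*-\varrho,t_*]$. By (8), there is a constant $C_2$ with
$$U_k(x)-\psi(t_k,x)\ge|x-s_*|^2-C_2\omega\quad(x\in B),\qquad\mu_{k_1}\le C_2\omega.\tag{11}$$

Suppose that $\omega/q$ is smaller than a sufficiently small constant. Then $\Delta\le\varrho/4$, and
$$2C_2\omega+\sum_k\eta_k<\min(\varrho^2,\kappa\varrho/2).$$
We show by backward induction that, for $k_0\le k\le k_1$,
$$\mu_k\le C_2\omega-\kappa(t_{k_1}-t_k)+\sum_{i=k}^{k_1-1}\eta_i.$$

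If this holds at $k+1$, then $\mu_{k+1}<\varrho^2-C_2\omega$. By (11), a minimizer $x$ is interior to $B$, so $\nabla U_{k+1}(x)=\nabla\psi(t_{k+1},x)$. Applying (9) and (7) at $x$ gives $\mu_k\le\mu_{k+1}-\kappa\Delta+\eta_k$, which completes the induction.

Since $t_{k_1}-t_{k_0}\ge\varrho/2$, we obtain $\mu_{k_0}<-C_2\omega$. This contradicts (11). ∎

## E Pulsed Exploration and the Exact Threshold

Assume quadratic cost and the parameter range of Theorem 5.1. Put
$$\ell=q^{1/7},\qquad\varsigma=\sqrt{\epsilon\ell},\qquad w=\rho/\ell.$$
Then $w=\ell^2\varsigma$ and $\Delta\le\rho\le w\le\varsigma\le\ell\le1$.

Let $m_k(o)$ be the lexicographically smallest optimal action at $(t_k,o)$. By Arzelà–Ascoli and the bounds in Appendix A, the optimal actions form compact sets with closed graph. This choice is therefore Borel.

When $k+1$ is a multiple of $\lceil\ell/\Delta\rceil$, add the *pulse* $\varsigma\xi_k/\Delta$ to the action. At other ticks, add no noise. There are at most $T/\ell$ pulses, so the intensity is at most $\epsilon$.

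View a pulse tick as a noiseless step followed by the displacement $\varsigma h(s_k)\xi_k$. These displacements cut a rollout into noiseless *blocks* of duration at most $2\ell$.

Within a block, number the states $s_0,\dots,s_{n'}$ and define the accumulated loss
$$\Lambda_j=V(t_0,s_0)-V(t_j,s_j)-\Delta\sum_{i<j}\big(r(s_i)-\tfrac12|m_i|^2\big).$$
Let $n=\lceil w/\Delta\rceil$, and let $\Theta$ be the diameter of $\{m_i:i<\min(n,n')\}$.

**Lemma E.1.** *On every block, $\Lambda_{n'}\le C\ell(\Theta^2+\ell)$.*

*Proof.* Write $m_i=h(o_i)^\top p_i$ as in Lemma 2.1, and put $K_{il}=\frac12|m_i-m_l|^2$. Apply (1) with base point $(t_i,o_i)$, once toward $(t_j,s_j)$ with $j>i$, and once toward $(t_0,s_0)$. Replacing $o_i$ by $s_i$ costs $O(\rho)$. For each step $l$ between the base point and the target,
$$p_i\cdot\frac{s_{l+1}-s_l}{\Delta}-\mathcal H(o_i,p_i)+r(s_l)-\tfrac12|m_l|^2=-K_{il}+O(\rho+|l-i|\Delta).$$
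With $E_j=\rho+(j\Delta)^2$, we obtain for $i<j\le n'$
$$\Lambda_j-\Lambda_i\le\Delta\sum_{i\le l<j}K_{il}+CE_j,\qquad\Delta\sum_{l<i}K_{il}\le\Lambda_i+CE_j.\tag{12}$$

Sum both inequalities over $i<j$. The double sums coincide, because $K_{il}=K_{li}$ and $K_{ii}=0$. Therefore
$$\Lambda_j\le\frac2j\sum_{i<j}\Lambda_i+CE_j.\tag{13}$$

Put $B_j=\frac1{j(j+1)}\sum_{i<j}\Lambda_i$. Inequality (13) gives $B_{j+1}\le B_j+CE_j/j^2$.

The first inequality in (12), with $i=0$, gives $\Lambda_j\le j\Delta\Theta^2/2+CE_j$ for $j\le\min(n,n')$. Since $\rho=\ell w\le\ell^2$, this proves the lemma when $n'\le n$.

Otherwise, it gives $B_n\le C\Delta(\Theta^2+\rho/w+w)$. Also
$$\sum_{j=n}^{n'}E_j/j^2\le C\Delta(\rho/w+\ell).$$
As $\rho/w=\ell$, we get $B_{n'}\le C\Delta(\Theta^2+\ell)$. Finally, (13) reads $\Lambda_{n'}\le2(n'+1)B_{n'}+CE_{n'}$, which proves the claim. ∎

**Lemma E.2.** *For a nonempty block that follows a pulse, $\mathbb E\Theta^2\le C\ell$.*

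*Proof.* Condition on the history before the pulse. The block starts at $\tilde s+h_0x$, where $x=\varsigma\xi$. Here $\tilde s$ is fixed, and $h_0$ is the value of $h$ at a fixed point within $C\Delta$ of $\tilde s$. Put $u(x)=V(t_0,\tilde s+h_0x)$ and $\delta=\ell\varsigma$.

For $i<\min(n,n')$, the point $(t_i,o_i)$ lies within $Cw$ of $(t_0,\tilde s+h_0x)$. For each coordinate vector $v$, inequality (1) gives
$$u(x\pm\delta v)\ge u(x)\pm\delta\,v\cdot h_0^\top p_i-C(w+\delta^2).$$
These two inequalities confine $v\cdot h_0^\top p_i$ to an interval that does not depend on $i$. Since $|m_i-h_0^\top p_i|\le C(w+|x|)$,
$$\Theta\le\sum_v\frac{u(x+\delta v)+u(x-\delta v)-2u(x)}\delta+C\big(w/\delta+\delta+|x|\big).$$

The function $u$ is Lipschitz, so its Gaussian smoothing at scale $\varsigma$ has second derivatives at most $C/\varsigma$. Taking expectations gives
$$\mathbb E\Theta\le C(\delta/\varsigma+w/\delta+\varsigma)\le C\ell.$$
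Since $\Theta\le C$, the lemma follows. ∎

## F Main Result: Assembling the Pieces

*Proof of Theorem 5.1.* Part (a) was proved in Appendix D.

For part (b), note that $\Delta\le\epsilon\le\rho\le q$. Choose $C_*\ge C'$ large enough that the last coefficient in Lemma C.2 is at most $1/2$ when $\lambda=C_*q$. If $C_*q>1$, the claim holds because returns are bounded. Otherwise, Lemma C.2 gives $S\le Cq\log(e/\rho)$. Lemma C.1 then gives the stated bound for every actor within $\sqrt\epsilon$ of $f_\lambda$.

The actor $f_\lambda$ is continuous. Given a compact $D$, choose a network actor within $\sqrt\epsilon$ of it on $[0,T]\times D'$, where $D'$ is a sufficiently large bounded neighborhood of $D$. Replacing this network by $f_\lambda$ outside $D'$ gives an actor covered by the bound just proved. The two policies agree until an observation leaves $D'$. Since the drift is bounded, Doob's inequality shows that this has probability at most $C\epsilon$. The returns therefore differ by at most $C\epsilon\le Cq$.

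For part (c), use the policy of Appendix E. The first block loses at most $C\ell$, because $V$ is Lipschitz and the means are bounded. By Lemmas E.1 and E.2, each later block loses at most $C\ell^2$ in expectation. By semiconvexity and Jensen's inequality, each pulse lowers the expectation of $V$ by at most $C\varsigma^2\le C\ell^2$. There are at most $T/\ell$ pulses, so the total loss is at most $C\ell=Cq^{1/7}$. ∎

*Proof of Corollary 5.2.* If $\epsilon/\rho^2\to\infty$, apply part (c) with intensity $\min(\epsilon,\rho)$. Otherwise, $\epsilon\le M\rho^2$ along a subsequence, for some $M\ge1$. Part (a) with intensity $M\rho^2$ gives $\mathcal G\ge c/M-\sqrt M\rho$ along it, once $\rho$ is small. ∎

*Proof of Corollary 5.3.* For (i), apply part (b) with $\rho=\epsilon$. Decreasing $\rho$ cannot increase the loss.

For (ii), let $\epsilon=\rho^2$ be the larger of $\Delta$ and the intensity of $\pi^\Delta$. Part (a) gives $\operatorname{Loss}_D(\pi^\Delta,\rho)\ge c-\rho$.

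The fixed maps $\nabla H(f)$ and $L(\nabla H(f))$ are Lipschitz. By the inequalities of Gronwall and Doob, every attacked rollout stays within expected distance $C_f\rho$ of the rollout with no noise and no attack, where $C_f$ depends on the network. The same holds for the noisy rollout with no attack. Hence
$$\operatorname{Loss}_D(\pi^\Delta,0)\ge c-C_f\rho,$$
after enlarging $C_f$. Finally, $\rho\to0$ as $\Delta\to0$. ∎

*Proof of Proposition 5.4.* Without forks, the optimal action is unique on $(0,T)\times\mathbb R^{d_s}$. It is bounded and has closed graph, so it is continuous there.

The map $\nabla H$ is a homeomorphism from $\mathcal Z$ onto its image. By Lemma 2.1, $h^\top\nabla V$ therefore agrees, wherever it is defined for $0<t<T$, with a bounded continuous function. It follows that $\Gamma\to0$ locally uniformly on $(0,T)\times\mathbb R^{d_s}$ as $\lambda\to0$.

Noiseless rollouts from $D$ remain in a fixed compact set, and $\Gamma\le C$. Thus $S\to0$ uniformly over starts and adversaries as $\lambda,\Delta\to0$. Lemma C.1 with $\epsilon=0$ and $\lambda=\rho$ completes the proof. ∎
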